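\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{{\bf R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\W}{{\cal W}}
\DeclareMathOperator{\Leb}{Leb}
\begin{document}

\title{Stakes, Smoothness, and Surplus Extraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the size of the side bets needed for virtual surplus extraction in the environment of McAfee and Reny (1992). The stake of a type is the size of the bet needed, in the worst case over $1$-Lipschitz values, to take all of that type's surplus while leaving at most $\eps$ to any other. Let types lie in an interval, let the state space be any compact metric space, and let beliefs be $C^\infty$ in the type. Then for almost every type, either the stake has order $1/\eps$ and the surplus can be extracted exactly for every $C^2$ value, or the stake is not bounded by any polynomial in $1/\eps$. For $C^r$ beliefs, $r\geq 2$, the same holds with the bound $\eps^{-(r-1)}$, and this exponent is sharp. We also give a version for almost every quadratic perturbation of a given smooth value, and a version for multidimensional types when there are finitely many states and beliefs form a smooth immersion.
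\end{abstract}

\section{Introduction}

When payments can depend on information correlated with an agent's type, a designer can remove information rents by offering bets. Cr\'emer and McLean (1985, 1988) showed that with finitely many types and convexly independent beliefs she can remove them entirely. McAfee and Reny (1992) showed that with a continuum of types, an analogous condition lets her reduce them below any $\eps>0$. How close this virtual extraction is to full extraction in practice depends on how large the bets become as $\eps$ falls.

Lopomo, Rigotti, and Shannon (2021), henceforth LRS, trace the gap between the two notions to the geometry of beliefs. They call a type detectable if some bet is fair for that type and costly for all others, and they give an example in which full extraction fails because two types are not detectable. With finitely many states, they obtain virtual extraction by adding up bets that eliminate the other types in successive rounds. Each bet is multiplied by a coefficient that depends on $\eps$ and is obtained by compactness. This leaves two questions. How fast must the coefficients grow? And when is the failure of full extraction confined, as in their example, to a negligible set of types?

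This paper shows that for smooth beliefs the two questions are tied together. Let $K(t,\eps)$ be the size of the bet needed to take all of the surplus of type $t$ while leaving at most $\eps$ to other types, in the worst case over $1$-Lipschitz values. At a single type $K$ can grow like $\eps^{-1}$, $\eps^{-3}$, $\eps^{-5}$, and so on, according to how flat the curve of beliefs is there. We show that only the first of these power laws can hold on a set of positive measure. For types in $[0,1]$, any compact metric state space, and $C^\infty$ beliefs, almost every type falls into one of two classes. In the first, $K$ has order $1/\eps$ and the surplus can be extracted exactly for every $C^2$ value. In the second, $K$ is not bounded by any power of $1/\eps$. Thus virtual extraction with polynomial stakes implies exact extraction from almost every type.

Theorem 1 gives the result for $C^r$ beliefs, $r\geq2$, where the critical rate is $\eps^{-(r-1)}$. Example 1 shows that this exponent is sharp even with three states. Theorem 2 replaces the worst case by almost every quadratic perturbation of a given smooth value, and yields a dichotomy for rents under limited liability. Theorem 3 treats types of any dimension when the state space is finite and beliefs form a smooth immersion. Finally, Example 2 shows that the second class can be large even for analytic beliefs. In that example there are countably many states and virtual extraction holds, yet most types are not eventually detectable in the sense of LRS.

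The main argument is constructive. It corrects the approximate bet designed for one type by adding multiples of the approximate bets designed for at most $2r+2$ nearby types. Smoothness limits the number of scales at which a correction is needed, and a covering argument shows that most types have suitable neighbors at those scales.

That bounds on payments can obstruct extraction is known from Robert (1991) and Demougin and Garvie (1991). Gary-Bobo and Spiegel (2006) and Danau and Vinella (2018) study when the first best survives a given liability constraint in the setting of Riordan and Sappington (1988). McAfee and Reny (1992) discuss sufficient conditions for full extraction with a continuum of types, and Rahman (2012) studies it by duality. Chen and Xiong (2013) and Gizatulina and Hellwig (2017) show that virtual extraction is generic in large type spaces. We know of no earlier result that relates the growth rate of the bets to exact extraction.

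Two mathematical ideas used here have earlier sources. Building an exact peak function as a sum of approximate ones goes back to Bishop (1959). There the approximate peaks are uniformly bounded, while ours are not. The proof of Theorem 3 follows the method of Yomdin (1983), which replaces a smooth map by polynomials and applies bounds for semialgebraic sets. Our results differ from generic quadratic growth theorems such as that of Bolte, Daniilidis, and Lewis (2011). Those concern almost every linear objective, which here would mean almost every bet. Example 1 shows that this need not account for almost every type.

Section 2 fixes notation and states two results from real algebraic geometry. Section 3 describes the model and defines stakes. Section 4 contains the results for an interval of types, and section 5 the result for multidimensional types. Section 6 gives the analytic example and lists what remains open. The proposition behind section 4 is proved in the appendix.

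\section{Preliminaries}

For a compact metric space $S$, the space $C(S)$ carries the supremum norm. The space ${\cal M}(S)$ of finite signed Borel measures carries the total variation norm, and $\Delta(S)$ is the set of probability measures. We write $\mu\cdot z=\int z\,d\mu$ and identify real numbers with constant functions. A map into $\Delta(S)$ is $C^r$ if it is $C^r$ as a map into the Banach space ${\cal M}(S)$. It is an \emph{immersion} if its derivative is everywhere injective. Lebesgue outer measure is denoted by $\Leb$.

The next two results are needed only in section 5. The first is quantifier elimination with the bounds of Basu, Pollack, and Roy (1996). The second is a special case of the main theorem of Wongkew (1993).

\begin{fact}
Let $V\subseteq\R^m$ be defined by a first-order formula in prenex form with $\nu$ variables in all, involving at most $N$ real polynomials of degree at most $d$. Then $V$ is defined by a quantifier-free formula involving at most $CN^c$ polynomials of degree at most $C$. Here $c$ depends only on $\nu$, and $C$ depends only on $\nu$ and $d$.
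\end{fact}

\begin{fact}
Let $Z$ be the zero set of a nonzero polynomial of degree at most $d$ on $\R^m$, and let $0<\eps\leq 1$. The points within distance $\eps$ of $Z\cap[0,1]^m$ form a set of measure at most $C\eps$, where $C$ depends only on $m$ and $d$.
\end{fact}

\section{Set-up and Stakes}

We use the reduced form model of McAfee and Reny (1992) and LRS. The set of types is $T=[0,1]^m$, and the set of states is a compact metric space $S$. Type $t$ has value $v(t)\in\R$ and belief $\pi(t)\in\Delta(S)$, both continuous in $t$. A contract $c\in C(S)$ leaves type $t$ the surplus $v(t)-\pi(t)\cdot c$, and declining all contracts leaves zero.

A menu $\{c(t):t\in T\}$ achieves \emph{$\eps$-extraction} if
\[
v(t)-\pi(t)\cdot c(t)\geq 0 \quad\mbox{and}\quad v(s)-\pi(s)\cdot c(t)\leq\eps \qquad \forall s,t\in T .
\]
\emph{Virtual extraction} holds if such a menu exists for every continuous $v$ and every $\eps>0$. McAfee and Reny show that it holds under \emph{probabilistic independence}, the condition that $\pi(t)=\int\pi(s)\,\mu(ds)$ with $\mu\in\Delta(T)$ only when $\mu$ is the point mass at $t$.

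A contract that leaves type $t$ no surplus has the form $v(t)+z$, where the bet $z$ satisfies $\pi(t)\cdot z=0$. We are interested in the size of $z$.

\begin{definition}
For $\eps\geq0$, an \emph{$\eps$-bet for $v$ at $t$} is a function $z\in C(S)$ such that
\[
\pi(t)\cdot z=0 \quad\mbox{and}\quad \pi(s)\cdot z\geq v(s)-v(t)-\eps \qquad\forall s\in T .
\]
Let $K_v(t,\eps)\in[0,\infty]$ be the infimum of the norms of these bets. Type $t$ is \emph{exactly extractable for $v$} if there is a $0$-bet for $v$ at $t$. The \emph{stake} of type $t$ is
\[
K(t,\eps)=\sup\{K_v(t,\eps): v \mbox{ is $1$-Lipschitz}\}.
\]
\end{definition}

\noindent{\bf Note:} The supremum is attained at $v(s)=|s-t|$. Under probabilistic independence, $K(t,\eps)$ is finite for all $\eps>0$. Our theorems do not assume probabilistic independence.

\noindent{\bf Note:} Suppose almost every type is exactly extractable for $v$, and the designer offers the corresponding contracts. Then no type can obtain positive surplus, and almost every type is willing to accept a contract whose expected cost is its full value.

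LRS call $t$ \emph{detectable} if some $z\in C(S)$ has $\pi(t)\cdot z=0$ and $\pi(s)\cdot z>0$ for all $s\neq t$. We use a quantitative form of this condition.

\begin{definition}
Type $t$ is \emph{quadratically detectable} if there is $z\in C(S)$ with $\pi(t)\cdot z=0$ and $\pi(s)\cdot z\geq|s-t|^2$ for all $s\in T$. The set of such types is denoted by $Q$.
\end{definition}

Equivalently, $t$ is exactly extractable for the value $|s-t|^2$. The first lemma records the elementary properties of these types.

\begin{lemma}
Let $\pi$ be $C^2$.
\begin{itemize}
\item[(i)] If $t$ is interior, then $\liminf_{\eps\to0}\eps K(t,\eps)>0$.
\item[(ii)] If $t\in Q$, then $K(t,\eps)=O(1/\eps)$.
\item[(iii)] If $t\in Q$ and $D\pi(t)$ is injective, then $t$ is exactly extractable for every $C^2$ value. When $m=1$, this covers all but countably many types in $Q$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), let $z$ be an $\eps$-bet for $|s-t|$ at $t$, with $\eps$ small. The function $s\mapsto\pi(s)\cdot z$ vanishes at $t$ and is at least $\eps$ at $t\pm2\eps e_1$. Taking the second difference gives $2\eps\leq4\eps^2\|z\|\max\|\partial_1^2\pi\|$.

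Now let $z$ be as in Definition 2. Since $x^2/(4\eps)\geq|x|-\eps$, the bet $z/(4\eps)$ proves (ii).

For (iii), injectivity gives $y\in C(S)$ such that $\pi(\cdot)\cdot y$ has gradient $\nabla v(t)$ at $t$. Subtracting a constant, we may assume $\pi(t)\cdot y=0$. Then $\pi(s)\cdot y-v(s)+v(t)=O(|s-t|^2)$, so $y+\alpha z$ is a $0$-bet for large $\alpha$. Finally, suppose $m=1$, $t\in Q$, and $\pi'(t)=0$. Then $\pi''(t)\cdot z\geq2$, so $t$ is an isolated zero of $\pi'$. There are only countably many isolated zeros.
\end{proof}

\section{Stakes and General State Space}

Throughout this section $T=[0,1]$. We begin with an example in which every type is detectable but most types lie outside $Q$. It identifies the rates that appear in the theorems.

\noindent{\bf Example 1:} Let $S$ have three elements. Given $f:T\to\R$, set
\[
\pi(s)=\left(\tfrac13+bs,\ \tfrac13+bf(s),\ \tfrac13-bs-bf(s)\right)
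\]
with $b>0$ small. The functions $s\mapsto\pi(s)\cdot z$ are then the linear combinations of $1$, $s$, and $f$. For instance, if $f(s)=(s-\frac12)^{2k}$, then $K(\frac12,\eps)$ has order $\eps^{-(2k-1)}$.

To obtain many flat points, fix an integer $r\geq2$ and $\eta\in(0,1)$. Let $\beta\geq0$ be a $C^\infty$ function supported in $[-1,1]$ with integral one. Set $g_n=\eta2^{-n}n^{-2}/8$, and choose $f$ with
\[
f''(s)=\sum_{n\geq1}\ \sum_{j=0}^{2^n}n^{-2}g_n^{\,r-2}\,\beta\!\left(\frac{s-j2^{-n}}{g_n}\right).
\]
For each $n$ the summands have disjoint supports, so the inner sum has $C^{r-2}$ norm $O(n^{-2})$. Hence $\pi$ is $C^r$. The supports cover a part of $T$ of measure at most $\sum_n2^{n+1}g_n<\eta$. At every other interior type, all the functions $\pi(\cdot)\cdot z$ have second derivative zero. Such a type is not exactly extractable for any $v$ with $v''>0$. In particular $\Leb(Q)<\eta$.

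Let $z_t$ be the bet with $\pi(s)\cdot z_t=f(s)-f(t)-f'(t)(s-t)$. Its norm is bounded uniformly in $t$. Put $\ell=|s-t|>0$ and choose $n$ with $\ell/8<2^{-n}\leq\ell/4$. The half of the interval between $t$ and $s$ that is adjacent to $t$ contains the support of a summand with index $n$. Therefore, for some $c>0$,
\[
\pi(s)\cdot z_t\ \geq\ \frac{\ell}{2}\,n^{-2}g_n^{\,r-1}\ \geq\ \frac{c\,\ell^r}{\log^{2r}(8/\ell)} .
\]
Thus every type is detectable, which implies probabilistic independence. Scaling $z_t$ to deter all types with $\ell\geq\eps$ gives, uniformly in $t$,
\[
K(t,\eps)=O\big(\eps^{-(r-1)}\log^{2r}(1/\eps)\big).
\]
For a $C^2$ value $v$, we can first match the slope $v'(t)$ with a linear bet. It then remains to deter the types with $\ell$ at least a constant times $\sqrt\eps$, which gives
\[
K_v(t,\eps)=O\big(\eps^{-(r-2)/2}\log^{2r}(1/\eps)\big).
\]
Replacing $g_n^{\,r-2}$ by $g_n^{\,n}$ in the definition of $f''$ gives $C^\infty$ beliefs for which again every type is detectable and $\Leb(Q)<\eta$. \hfill$\diamondsuit$

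We will show that these two bounds, with the logarithms removed, force exact extraction. After types and payments are rescaled, the expected cost of an approximate bet becomes a function of the following kind.

\begin{definition}
Let $J$ be a compact interval, $r\geq2$ an integer, and $L,\tau>0$. Let $u\in J$ be at distance more than $L$ from the endpoints of $J$. A function $w\in C^r(J)$ is an \emph{$(L,\tau)$-well at $u$} if
\begin{itemize}
\item[(i)] $w(u)<4$, and $w(s)>1+|s-u|$ for all $s\in J$;
\item[(ii)] $|w^{(r)}(s)-w^{(r)}(u)|<\tau$ whenever $|s-u|\leq L$.
\end{itemize}
\end{definition}

\noindent{\bf Note:} A well at $u$ need not have a minimum at $u$. It can have several local minima, and there is no bound on its derivatives.

\begin{proposition}
For every integer $r\geq2$ and $\eta\in(0,1)$ there are $L,\tau>0$ with the following property. Let $J$ be a compact interval, and let $\W\subseteq C^r(J)$ be closed under addition and multiplication by positive scalars. Let $G$ be the set of points at which $\W$ contains an $(L,\tau)$-well. Then for every $t\in G$ outside a set of measure at most $19\eta\Leb(J)$, there is $w^*\in\W$ such that
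\[
w^*(s)\geq w^*(t)+(s-t)^2\qquad\forall s\in J .
\]
\end{proposition}

The proof is in the appendix. The main theorem follows by rescaling.

\begin{theorem}
Let $T=[0,1]$, let $S$ be a compact metric space, and let $\pi$ be $C^r$ with $r\geq2$. Then for every $B>0$,
\[
\lim_{\eps\to0}\ \Leb\{t\in T\setminus Q:\ K(t,\eps)<B\eps^{-(r-1)}\}=0 .
\]
Consequently, almost every type $t$ satisfies exactly one of the following.
\begin{itemize}
\item[(a)] $K(t,\eps)$ has order $1/\eps$, and $t$ is exactly extractable for every $C^2$ value.
\item[(b)] $\limsup_{\eps\to0}\eps^{r-1}K(t,\eps)=\infty$.
\end{itemize}
If $\pi$ is $C^\infty$, then (b) can be replaced by the statement that $\limsup_{\eps\to0}\eps^\gamma K(t,\eps)=\infty$ for every $\gamma>0$.
\end{theorem}

\begin{proof}
Fix $\eta$, and take $L$ and $\tau$ from Proposition 1. Let $J=[0,1/\eps]$, and let $\W$ consist of the functions $x\mapsto\pi(\eps x)\cdot z$ with $z\in C(S)$.

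Suppose $K(t,\eps)<B\eps^{1-r}$ and $L\eps<t<1-L\eps$. Choose an $\eps$-bet $z$ for $|s-t|$ at $t$ with $\|z\|<B\eps^{1-r}$. Set $u=t/\eps$ and
\[
w(x)=3+\eps^{-1}\pi(\eps x)\cdot z .
\]
Then $w\in\W$, $w(u)=3$, and $w(x)\geq2+|x-u|$ on $J$. If $\omega$ is the modulus of continuity of $\pi^{(r)}$, then for $|x-u|\leq L$,
\[
|w^{(r)}(x)-w^{(r)}(u)|\leq\eps^{r-1}\|z\|\,\omega(L\eps)\leq B\,\omega(L\eps).
\]
For small $\eps$ this is less than $\tau$, uniformly in $t$, so $w$ is an $(L,\tau)$-well at $u$.

If the conclusion of Proposition 1 holds at $u$, then subtracting a constant from the bet that defines $w^*$ shows that $t\in Q$. Hence for small $\eps$ the set in the theorem has measure at most $19\eta+2L\eps$. Since $\eta$ was arbitrary, the limit is zero.

In particular, for each integer $B$ the types outside $Q$ with $K(t,\eps)<B\eps^{1-r}$ for all $\eps<1/B$ form a null set. Thus (b) holds almost everywhere outside $Q$. By Lemma 1, (a) holds almost everywhere in $Q$. The two cases are exclusive since $r\geq2$. For $C^\infty$ beliefs, apply this argument for every $r$.
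\end{proof}

The value that determines $K(t,\eps)$ changes with $t$. We next consider a designer who faces one value function. Given $v$ and $\lambda\in\R^2$, write
\[
v_\lambda(s)=v(s)+\lambda_1s+\lambda_2s^2 .
\]

\begin{theorem}
Let $T=[0,1]$, let $S$ be a compact metric space, and let $\pi$ and $v$ be $C^r$ with $r\geq2$. Then for almost every $\lambda\in\R^2$, almost every type $t$ either is exactly extractable for $v_\lambda$ or satisfies
\[
\limsup_{\eps\to0}\ \eps^{(r-2)/2}K_{v_\lambda}(t,\eps)=\infty .
\]
\end{theorem}

\begin{proof}
Let $X$ be the set of pairs $(t,\lambda)$ such that $t$ is exactly extractable for $v_\lambda$. For a positive integer $B$, let $Y_B$ be the set of pairs such that
\[
K_{v_\lambda}(t,\eps)<B\eps^{-(r-2)/2}\qquad\mbox{for all }\eps=2^{-n},\ n\geq B .
\]
These sets are obtained from Borel subsets of $T\times\R^2\times C(S)$ by projection and countable intersection. They are therefore analytic, and so Lebesgue measurable. By Fubini's theorem it suffices to show that each $Y_B\setminus X$ is null.

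For $\theta>0$ define the measure-preserving bijection
\[
\Phi_\theta(t,\lambda)=\big(t,\ \lambda+\theta(-2t,1)\big).
\]
Up to a constant, it adds $\theta(s-t)^2$ to the value. We claim that for each fixed $\lambda$ and $\theta$, almost every $t$ with $\Phi_\theta(t,\lambda)\in Y_B$ has $(t,\lambda)\in X$.

To see this, fix $\eta$ and take $L,\tau$ from Proposition 1. Let $\eps=2^{-n}$ with $n\geq B$, let $\ell=\sqrt{\eps/\theta}$, and let $J=[0,1/\ell]$. Let $\W$ consist of the functions
\[
x\mapsto\pi(\ell x)\cdot z-\alpha v_\lambda(\ell x),\qquad z\in C(S),\ \alpha>0 .
\]
If $\Phi_\theta(t,\lambda)\in Y_B$, choose an $\eps$-bet $z$ for $v_\lambda+\theta(\cdot-t)^2$ at $t$ with $\|z\|<B\eps^{-(r-2)/2}$. Set $u=t/\ell$ and
\[
w(x)=3+\eps^{-1}\big(\pi(\ell x)\cdot z+v_\lambda(t)-v_\lambda(\ell x)\big).
\]
Then $w\in\W$, $w(u)=3$, and $w(x)\geq2+(x-u)^2>1+|x-u|$. Let $\omega$ be a common modulus of continuity of $\pi^{(r)}$ and $v_\lambda^{(r)}$. For $x\in J$ with $|x-u|\leq L$,
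\[
|w^{(r)}(x)-w^{(r)}(u)|\leq\ell^r\eps^{-1}(\|z\|+1)\,\omega(L\ell)\leq\theta^{-r/2}(B+1)\,\omega(L\ell).
\]
So for large $n$, $w$ is an $(L,\tau)$-well at $u$ whenever $L\ell<t<1-L\ell$. By Proposition 1, except on a set of types of measure at most $19\eta+2L\ell$, some function $\pi(\cdot)\cdot z^*-\alpha v_\lambda$ with $\alpha>0$ attains its minimum over $T$ at $t$. Then $(z^*-\pi(t)\cdot z^*)/\alpha$ is a $0$-bet for $v_\lambda$ at $t$. Letting $n\to\infty$ and then $\eta\to0$ proves the claim.

By the claim and Fubini's theorem, $Y_B\setminus\Phi_\theta(X)$ is null for every $\theta>0$. For each $t$, the map $\Phi_\theta$ translates $\lambda$ by a vector that tends to zero with $\theta$. By continuity of translations in $L^1$ and dominated convergence, the indicator of $\Phi_\theta(X)$ converges to that of $X$ in $L^1$ on bounded sets. Hence $Y_B\setminus X$ is null.
\end{proof}

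\noindent{\bf Note:} By Example 1, the exponent cannot be increased in either theorem. For Theorem 2, take $v=0$ and any $\lambda$ with $\lambda_2>0$.

Theorem 2 has a direct reading in terms of limited liability. Let $\eps_v(M)$ be the infimum of the $\eps$ for which some menu achieves $\eps$-extraction for $v$ with all payments in $[-M,M]$.

\begin{corollary}
Let $T=[0,1]$, and let $\pi$ and $v$ be $C^\infty$. For almost every $\lambda\in\R^2$, either almost every type is exactly extractable for $v_\lambda$, or there is no $\alpha>0$ such that $\eps_{v_\lambda}(M)=O(M^{-\alpha})$ as $M\to\infty$.
\end{corollary}

\begin{proof}
If a menu bounded by $M$ achieves $\eps$-extraction, then $c(t)-\pi(t)\cdot c(t)$ is an $\eps$-bet at $t$ of norm at most $2M$. So $\eps_{v_\lambda}(M)=O(M^{-\alpha})$ implies $K_{v_\lambda}(t,\eps)=O(\eps^{-1/\alpha})$ for every $t$. Almost every $\lambda$ satisfies the conclusion of Theorem 2 for all $r$ at once. Take $r\geq2+2/\alpha$.
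\end{proof}

\section{Stakes and Multidimensional Types}

The proof of Proposition 1 uses the roots of polynomials in one variable. When $S$ is finite, a different argument works in every dimension. For smooth immersions it also gives a smaller exceptional set, and a limit in place of the upper limit.

\begin{theorem}
Let $T=[0,1]^m$, let $S$ be finite, and let $\pi$ be a $C^\infty$ immersion. Outside a set of Hausdorff dimension at most $m-1$, every type $t$ satisfies exactly one of the following.
\begin{itemize}
\item[(a)] $K(t,\eps)$ has order $1/\eps$, and $t$ is exactly extractable for every $C^2$ value.
\item[(b)] $\lim_{\eps\to0}\eps^\gamma K(t,\eps)=\infty$ for every $\gamma>0$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma 1, (a) holds at the interior types in $Q$. Fix positive integers $\gamma$ and $k$, and for small $\eps$ set
\[
Y_\eps=\{t\in T\setminus Q:\ K(t,\eps)<\eps^{-\gamma}\}.
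\]
We show that $Y_\eps$ lies close to the boundary of a semialgebraic subset of $Q$. Implied constants may depend on $\pi$, $\gamma$, and $k$, but not on $\eps$.

Divide $T$ into $n^m$ equal cubes, and take the partition of unity by tensor products of cubic B-splines on this grid. Multiply each spline by the Taylor polynomial of $\pi$ of degree $k+1$ at a point of $T$ in its support, and add. This gives a $C^2$ map $q:T\to\R^S$ that is a polynomial of degree at most $k+1+3m$ on each cube, with $\|q-\pi\|_{C^2}=O(n^{-k})$. We can therefore choose $n=O(\eps^{-(\gamma+1)/k})$ so that
\begin{equation}\label{approx}
|g|,\ |\nabla g|,\ \|D^2g\|\leq\eps\ \mbox{ on }T\quad\mbox{whenever }g=(q-\pi)\cdot z\mbox{ and }\|z\|\leq\eps^{-\gamma}.
\end{equation}
Put $b=1/(2\sqrt m)$. Let $V$ be the set of $u\in T$ for which there are $z\in\R^S$ and $p\in\R^m$ with $\|z\|\leq\eps^{-\gamma}$, $|p|\leq6\eps$, and
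\[
(q(s)-q(u))\cdot z\geq p\cdot(s-u)+b|s-u|^2\qquad\forall s\in T .
\]

First, $V\subseteq Q$ for small $\eps$. Indeed, if $u\in V$, then (\ref{approx}) gives $p'$ with $|p'|\leq7\eps$ and
\[
(\pi(s)-\pi(u))\cdot z\geq p'\cdot(s-u)+(b-\eps/2)|s-u|^2 .
\]
Since $\pi$ is an immersion on a compact set, there is $y\in\R^S$ with $\|y\|=O(\eps)$ such that $\pi(\cdot)\cdot y$ has gradient $p'$ at $u$. Then $(\pi(s)-\pi(u))\cdot(z-y)\geq(b-O(\eps))|s-u|^2$, so $u\in Q$.

Second, every $t\in Y_\eps$ is within $6\eps$ of $V$. Choose an $\eps$-bet $z$ for $|s-t|$ at $t$ with $\|z\|\leq\eps^{-\gamma}$, and let $u$ minimize $q(s)\cdot z-b|s-t|^2$ over $T$. This function is at most $\eps$ at $t$, and at least $|u-t|/2-2\eps$ at $u$. Thus $|u-t|\leq6\eps$. Minimality gives
\[
(q(s)-q(u))\cdot z\geq2b(u-t)\cdot(s-u)+b|s-u|^2\qquad\forall s\in T,
\]
so $u\in V$. Since $t\notin V$, it follows that $t$ is within $6\eps$ of the boundary of $V$.

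The formula defining $V$ has $3m+|S|$ variables. It involves $O(n^{2m})$ polynomials, since we need one for each pair of cubes containing $s$ and $u$, and their degrees do not depend on $\eps$. By Fact 1, $V$ has a quantifier-free description by $O(n^{2mc})$ polynomials of degree $O(1)$, where $c$ depends only on $m$ and $|S|$. The boundary of $V$ lies in the union of the zero sets of the nonzero polynomials among these. By Fact 2, the $\eps$-neighborhood of $Y_\eps$ has measure $O(n^{2mc}\eps)$. Taking a maximal $\eps$-separated subset, we can cover $Y_\eps$ by
\[
O(\eps^{-d_k}),\qquad d_k=m-1+2mc(\gamma+1)/k,
\]
balls of radius $\eps$.

For $d>d_k$ the series $\sum_j2^{jd_k}2^{-jd}$ converges. Hence the set $N_\gamma$ of types lying in $Y_{2^{-j}}$ for infinitely many $j$ has Hausdorff dimension at most $d_k$. Since $N_\gamma$ and $c$ do not depend on $k$, this dimension is at most $m-1$.

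Finally, suppose $t\notin Q$ and (b) fails. Since $K(t,\eps)$ is nonincreasing in $\eps$, we have $t\in N_\gamma$ for some integer $\gamma$. The union of the sets $N_\gamma$ and the boundary of $T$ is the required exceptional set.
\end{proof}

\section{Discussion}

In Example 1, the types outside $Q$ are points at which the curve of beliefs is flat. We close with an example showing that when $S$ is infinite, most types can lie outside $Q$ even though beliefs are analytic.

The example also bears on the construction of LRS. They call $t$ \emph{eventually detectable} if there are compact sets $T=T_0\supseteq\cdots\supseteq T_n=\{t\}$ and bets $z_i$ such that $\pi(\cdot)\cdot z_i$ is zero on $T_i$ and positive on $T_{i-1}\setminus T_i$. They prove that probabilistic independence makes every type eventually detectable when $S$ is finite. Looking at the first $i$ with $T_i\neq T$ shows that an eventually detectable type minimizes some nonconstant function $\pi(\cdot)\cdot z$. Extreme points without supporting hyperplanes are familiar in infinite dimensions. Here they make up most of an analytic curve.

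\noindent{\bf Example 2:} Let $T=[0,1]$ and $\eta\in(0,1)$. We construct analytic beliefs on a countable state space that satisfy probabilistic independence, and for which the eventually detectable types have measure at most $\eta$.

Let $\{g_k\}$ be a sequence of polynomials that is dense in the unit ball of $C(T)$, and set
\[
f_k(s)=g_k(s)+k^{-1}\cos(N_ks).
\]
Let $E_k$ be the span of $f_1,\ldots,f_k$. Let $Z_k$ be the set of points at which some nonzero element of $E_k$ attains its minimum over $T$. This set is compact, because the unit sphere of $E_k$ is. We choose the frequencies $N_k$ inductively so that $\Leb(Z_k)<\eta$.

Given $Z_k$, choose a relatively open $U_k\supseteq Z_k$ with $\Leb(U_k)<\eta$. By compactness there is $\mu_k>0$ such that $\min_{T\setminus U_k}f\geq\min_Tf+\mu_k\|f\|$ for all $f\in E_k$. For $k=0$, take $U_0=\emptyset$ and $\mu_0=1$. Thus for $f\in E_k$ and $h\in C(T)$,
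\begin{equation}\label{stable}
\|h\|<\mu_k\|f\|/2\quad\Rightarrow\quad\mbox{every minimizer of }f+h\mbox{ lies in }U_k .
\end{equation}
Consider a nonzero function $f+af_{k+1}$ with $f\in E_k$. If $4|a|<\mu_k\|f\|$, its minimizers lie in $U_k$, since $\|f_{k+1}\|\leq2$. Otherwise $a\neq0$ and $\|f/a\|\leq4/\mu_k$. Since $E_k$ is finite dimensional, the derivative of $f/a+g_{k+1}$ is then bounded by a constant $C_k$ that does not depend on $f$, $a$, or $N_{k+1}$. Every interior minimizer $s$ therefore satisfies
\[
|\sin(N_{k+1}s)|\leq(k+1)C_k/N_{k+1}.
\]
The measure of the set of such $s$ tends to zero as $N_{k+1}\to\infty$. So $\Leb(Z_{k+1})<\eta$ for large $N_{k+1}$.

Now choose $c_j>0$ so small that
\[
\sum_{j>k}c_j\leq\frac{\mu_k}{k}\quad\forall k\geq1,\qquad c_j\max_{\zeta\in{\bf C},\,|\zeta|\leq j}|f_j(\zeta)|\leq2^{-j-2}\quad\forall j\geq1 .
\]
Let $S=\{0\}\cup\{\pm1/j:j\geq1\}$, and let $\pi(t)$ assign probability $2^{-j-1}\pm c_jf_j(t)$ to the state $\pm1/j$. The second condition on $c_j$ makes $\pi$ real analytic. If $\pi(t)=\int\pi(s)\,\mu(ds)$, then $\int f_j\,d\mu=f_j(t)$ for all $j$. Every function in the unit ball of $C(T)$ is a limit of functions $f_j$, so $\mu$ is the point mass at $t$. Thus probabilistic independence holds, and so does virtual extraction.

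Up to a constant, each function $\pi(\cdot)\cdot z$ has the form $F=\sum_ja_jc_jf_j$ with $\{a_j\}$ bounded. Suppose $F$ is not constant. Its partial sums $F_k\in E_k$ satisfy $\|F_k\|\to\|F\|>0$ and $\|F-F_k\|=O(\mu_k/k)$. By (\ref{stable}), every minimizer of $F$ lies in $U_k$ for all large $k$. Hence all eventually detectable types, and in particular all types in $Q$, lie in $\liminf_kU_k$. This set has measure at most $\eta$ by Fatou's lemma. By Theorem 1, almost every type outside it has a stake that is not bounded by any polynomial in $1/\eps$. \hfill$\diamondsuit$

Three questions remain open. We do not know whether the dichotomy holds when types are multidimensional and $S$ is infinite. We do not know whether the divergence in measure in Theorem 1 can be strengthened in general to divergence almost everywhere. Finally, $\eps$ bounds the rent of every type, as in the definition of virtual extraction. We have not determined the corresponding rates for a designer who needs only the expected rent to be small.

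\section{Appendix}

We prove Proposition 1. Given $r$ and $\eta$, set
\[
C=r^22^{r+4},\qquad\kappa=2^{-r-2},\qquad\Gamma=\sqrt{8C/\kappa}>4 .
\]
A constant $\Lambda\geq\Gamma+1$, depending only on $r$ and $\eta$, will be fixed in Lemma 3. In terms of $\Lambda$, set
\[
D=r(2\log_2\Lambda+1),\qquad A=2^{\lfloor2D/\eta^2\rfloor+1},\qquad a^*=8CA^2(3A^2)^r,
\]
\[
L=\Lambda Aa^*,\qquad\tau=\frac{1}{\Lambda L^{r+2}} .
\]

The set of points at which a given function is an $(L,\tau)$-well is open. So $G$ is open and is the union of countably many such sets. Enumerate the corresponding functions, and for $u\in G$ let $w_u$ be the first that is a well at $u$. Let $P_u$ be the Taylor polynomial of $w_u$ of order $r$ at $u$. By Taylor's theorem,
\begin{equation}\label{taylor}
|(w_u-P_u)^{(i)}(s)|\leq\tau L^r=\frac{1}{\Lambda L^2}<\frac12\qquad\mbox{for }|s-u|\leq L,\ i=0,1,2 .
\end{equation}
Since $w_u>1$, we have $0<P_u\leq2w_u$ on $[u-L,u+L]$. The complex roots of $P_u$ within distance $L$ of $u$ are therefore nonreal and come in conjugate pairs. Roots are always counted with multiplicity.

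Let $\rho(u)>0$ be the distance from $u$ to the nearest root of $P_u$. Since $P_u(u)<4$ and $P_u(u+8)>8$, a root exists and $(1+8/\rho(u))^r>2$. Hence
\[
\rho(u)<12r<a^* .
\]

The first lemma says that a well is large except at distances comparable to the distance to one of these roots.

\begin{lemma}
Let $t\in G$, and write $w=w_t$ and $\rho=\rho(t)$.
\begin{itemize}
\item[(i)] $|w'(t)|\leq C/\rho$, and $w(s)\geq w(t)+w'(t)(s-t)-C(s-t)^2/\rho^2$ for all $s\in J$.
\item[(ii)] If $\rho\leq|s-t|\leq L$ and $w(s)\leq\kappa(s-t)^2/\rho^2$, then $P_t$ has a root $\zeta$ with $|s-t|/2\leq|\zeta-t|\leq2|s-t|$.
\end{itemize}
\end{lemma}

\begin{proof}
Factor $P_t$ over its roots:
\[
P_t(s)=w(t)\prod_\zeta\Big(1-\frac{s-t}{\zeta-t}\Big),\qquad1<w(t)<4 .
\]
This gives $|w'(t)|=|P_t'(t)|\leq4r/\rho$. For $|s-t|\leq\rho$ it gives $|P_t''(s)|\leq4r^22^r/\rho^2$. By (\ref{taylor}) and $\rho<12r$, we then have $|w''(s)|\leq(4r^22^r+72r^2)/\rho^2\leq2C/\rho^2$. This proves the inequality in (i) for $|s-t|\leq\rho$. For $|s-t|>\rho$ its right side is negative, since $C\geq4+4r$.

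For (ii), suppose there is no such root. A root with $|\zeta-t|>2|s-t|$ contributes a factor of modulus at least $1/2$. A root with $|\zeta-t|<|s-t|/2$ contributes a factor of modulus at least $|s-t|/(2|\zeta-t|)>1$. The conjugate pair at distance $\rho$ is of the second kind. Thus $P_t(s)\geq2^{-r}(s-t)^2/\rho^2$, and so $w(s)\geq2\kappa(s-t)^2/\rho^2$. This is a contradiction.
\end{proof}

By a \emph{scale} we mean a number $\delta=2^j\leq Aa^*$ with $j$ an integer. For each scale define
\begin{align*}
H_\delta&=\{u\in G:\ \rho(u)\leq\delta\},\\
X_\delta&=\{u\in G:\ P_u\mbox{ has a root }\zeta\mbox{ with }\delta/\Lambda\leq|\zeta-u|\leq\Lambda\delta\}.
\end{align*}
These are Borel sets, because the coefficients of $P_u$ are Borel functions of $u$. If $u\in H_\delta\setminus X_\delta$, then at scale $\delta$ the well $w_u$ is close to a multiple of an even power of $s-u$. The next lemma makes use of this.

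\begin{lemma}
If $\Lambda$ is sufficiently large in terms of $r$ and $\eta$, the following holds. Let $\delta$ be a scale, $u\in H_\delta\setminus X_\delta$, and $\eta\delta\leq|u-t|\leq\delta$. Set $\psi=w_u/w_u(t)-1$. Then $\psi'(t)$ has the sign of $t-u$, $|\psi'(t)|\geq1/\delta$, and
\[
\psi(s)\geq\psi'(t)(s-t)+\frac{(s-t)^2}{2\delta^2}\qquad\mbox{for }|s-t|\leq\Gamma\delta .
\]
\end{lemma}

\begin{proof}
Write $s=t+\delta x$, $\xi=(u-t)/\delta$, and $\xi_\zeta=(\zeta-t)/\delta$ for each root $\zeta$ of $P_u$. Then $\eta\leq|\xi|\leq1$ and
\[
\frac{P_u(t+\delta x)}{P_u(t)}=\prod_\zeta\Big(1-\frac{x}{\xi_\zeta}\Big).
\]
Since $u\notin X_\delta$, each root has either $|\xi_\zeta-\xi|<1/\Lambda$ or $|\xi_\zeta|>\Lambda-1$. The number $k$ of roots of the first kind is even, and it is positive because $u\in H_\delta$. So for $\Lambda\geq2/\eta$ the product differs from $(1-x/\xi)^k$ by $O(1/\Lambda)$ in $C^2[-\Gamma,\Gamma]$, with a constant depending only on $r$ and $\eta$.

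For $|x|\leq\Gamma$ we have $|s-u|\leq(\Gamma+1)\delta\leq L$. By (\ref{taylor}), the function $x\mapsto(w_u-P_u)(t+\delta x)$ and its first two derivatives are at most $1/\Lambda$ in absolute value there. Also $w_u(t)>1$. Hence for large $\Lambda$,
\[
1+\psi(t+\delta x)=(1-x/\xi)^k+e(x),\qquad|e'|,\ |e''|\leq1\ \mbox{ on }[-\Gamma,\Gamma].
\]
Thus $\delta\psi'(t)=-k/\xi+e'(0)$ with $|k/\xi|\geq2$, which proves the claims about $\psi'(t)$. Bernoulli's inequality gives
\[
(1-x/\xi)^k=\big(1-2x/\xi+x^2/\xi^2\big)^{k/2}\geq1-kx/\xi+x^2 .
\]
Since $e(0)=0$, we have $e(x)\geq e'(0)x-x^2/2$. Adding the two inequalities completes the proof.
\end{proof}

Fix such a $\Lambda$. We next show that most points have suitable neighbors on both sides, near every scale at which they may be needed.

\begin{lemma}
Every $t\in G$ outside a set of measure at most $19\eta\Leb(J)$ has the following property. For each $\sigma\in[\rho(t),a^*]$ there is $\delta\in[\sigma,A\sigma]$ such that, for each $p$ with $|p|\leq1/\delta$, there is a function $\psi$ with $1+\psi\in\W$, $\psi(t)=0$, $\psi\geq-1$ on $J$, and
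\begin{equation}\label{bump}
\psi(s)\geq p(s-t)+\frac{(s-t)^2}{2\delta^2}\qquad\mbox{for }|s-t|\leq\Gamma\delta .
\end{equation}
\end{lemma}

\begin{proof}
We discard three sets. Let $B_+$ be the set of $t\in G$ for which some scale $\delta\geq\rho(t)$ has
\[
\Leb(H_\delta\cap[t,t+\delta])\leq3\eta\delta .
\]
For each $t\in B_+$ fix such a scale $\delta(t)$, and put $I_t=[t,t+\delta(t)]\subseteq J$. Go through the scales in decreasing order. At each scale select a maximal family of intervals $I_t$ of that length that are disjoint from one another and from those already selected. Then every $I_t$ meets a selected interval $I_q$ with $\delta(q)\geq\delta(t)$. For a given $q$, such points $t$ are of two kinds.
\begin{itemize}
\item If $t\in I_q$, then $t\in H_{\delta(q)}\cap I_q$. This set has measure at most $3\eta\delta(q)$.
\item Otherwise $t<q\leq t+\delta(t)$. For a scale $\delta\leq\delta(q)$, let $Y$ be the set of these points with $\delta(t)=\delta$. Then $Y\subseteq H_\delta$, and each $t\in Y$ has $[t,q]\subseteq I_t$, so that $\Leb(H_\delta\cap[t,q])\leq3\eta\delta$. Letting $t$ approach $\inf Y$ gives $\Leb(Y)\leq3\eta\delta$. The sum over $\delta\leq\delta(q)$ is at most $6\eta\delta(q)$.
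\end{itemize}
The selected intervals are disjoint, so $\Leb(B_+)\leq9\eta\Leb(J)$. The same bound holds for the set $B_-$ defined with $[t-\delta,t]$ in place of $[t,t+\delta]$.

Next let $n(t)$ be the number of scales $\delta$ with $\Leb(X_\delta\cap[t-\delta,t+\delta])\geq\eta\delta$. Each $P_u$ has at most $r$ roots, so each $u$ lies in at most $D$ of the sets $X_\delta$. By Markov's inequality and Fubini's theorem,
\[
\int_Jn(t)\,dt\leq\frac2\eta\sum_\delta\Leb(X_\delta)\leq\frac{2D}{\eta}\Leb(J).
\]
So $B_0=\{t\in J:n(t)>2D/\eta^2\}$ has measure at most $\eta\Leb(J)$.

Now let $t\in G\setminus(B_+\cup B_-\cup B_0)$ and $\sigma\in[\rho(t),a^*]$. The interval $[\sigma,A\sigma]$ contains more than $2D/\eta^2$ scales. One of them, $\delta$, therefore has $\Leb(X_\delta\cap[t-\delta,t+\delta])<\eta\delta$. Since $t\notin B_+\cup B_-$, the set $H_\delta\setminus X_\delta$ meets both $[t-\delta,t-\eta\delta]$ and $[t+\eta\delta,t+\delta]$. Apply Lemma 3 to a point in each. The two resulting functions vanish at $t$ and are at least $-1$ on $J$. One has slope at least $1/\delta$ at $t$, and the other has slope at most $-1/\delta$. Let $\psi$ be their convex combination with slope $p$ at $t$.
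\end{proof}

\noindent{\bf Proof of Proposition 1:}
Let $t$ have the property in Lemma 4, and write $w=w_t$ and $\rho=\rho(t)$. We correct $w$ on successively larger neighborhoods of $t$. At each stage we have a function $f$, equal to an element of $\W$ minus its value at $t$, and numbers $a>0$ and $\sigma\geq\rho$, such that
\begin{itemize}
\item[(I)] for some $c>0$, $f(s)\geq c(s-t)^2$ whenever $|s-t|\leq\sigma$;
\item[(II)] $f\geq w-a$ on $J$;
\item[(III)] $a\leq\kappa\sigma^2/\rho^2$.
\end{itemize}

To begin, take $\delta\in[\rho,A\rho]$ from Lemma 4. Set $b=4C\delta^2/\rho^2$ and $p=-w'(t)/b$. By Lemma 2(i), $|p|\leq\rho/(4\delta^2)\leq1/\delta$. Take the corresponding $\psi$, and set
\[
f=w-w(t)+b\psi,\qquad a=2b,\qquad\sigma=\Gamma\delta .
\]
Lemma 2(i) and (\ref{bump}) give $f(s)\geq C(s-t)^2/\rho^2$ for $|s-t|\leq\sigma$, which is (I). Property (II) holds because $\psi\geq-1$ and $w(t)<4\leq b$. Property (III) holds by the choice of $\Gamma$. Also $a\leq8CA^2$.

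Now suppose $(f,a,\sigma)$ satisfies (I)--(III), with $a\leq a^*$. If $w(s)>a$ for every $s\in J$ with $|s-t|\geq\sigma$, we stop. Otherwise let
\[
d=\min\{|s-t|:\ s\in J,\ |s-t|\geq\sigma,\ w(s)\leq a\}.
\]
Since $w(s)>|s-t|$, we have $\rho\leq d<a\leq a^*$. By (III) and Lemma 2(ii),
\begin{equation}\label{root}
P_t\mbox{ has a root }\zeta\mbox{ with }d/2\leq|\zeta-t|\leq2d .
\end{equation}
Take $\delta\in[d,Ad]$ from Lemma 4, and the corresponding $\psi$ with $p=0$. Set
\[
b=2a\delta^2/d^2,\qquad\tilde f=f+b\psi,\qquad\tilde a=a+b,\qquad\tilde\sigma=\Gamma\delta .
\]
For $|s-t|\leq\tilde\sigma$ we have $\psi(s)\geq0$, and so $\tilde f(s)\geq f(s)$. For $\sigma\leq|s-t|<d$ we have $f(s)\geq w(s)-a>0$. For $d\leq|s-t|\leq\tilde\sigma$ we have $b\psi(s)\geq a$, and so $\tilde f(s)\geq w(s)>0$. By compactness, (I) holds for $\tilde f$ and $\tilde\sigma$, with a possibly smaller $c$. Property (II) holds because $\psi\geq-1$. Finally, $\tilde a\leq3a\delta^2/d^2$. This gives both $\tilde a\leq3\kappa\delta^2/\rho^2\leq\kappa\tilde\sigma^2/\rho^2$, which is (III), and $\tilde a\leq3A^2a$.

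After $j\leq r$ such steps we have $a\leq8CA^2(3A^2)^j\leq a^*$, so the procedure can be continued. Each value of $d$ is at least $\Gamma>4$ times the previous one, so the roots in (\ref{root}) found at different steps are distinct. Since $P_t$ has at most $r$ roots, the procedure stops after at most $r$ steps.

When it stops, (II) gives $f(s)>0$ for all $s\in J$ with $|s-t|\geq\sigma$. Together with (I) and compactness, this gives $f(s)\geq c(s-t)^2$ on $J$ for some $c>0$. Dividing the corresponding element of $\W$ by $c$ gives $w^*$. \qed

\section*{References}
\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{.05in}
\small

Basu, S., R. Pollack, and M.-F. Roy (1996), ``On the combinatorial and algebraic complexity of quantifier elimination,'' \emph{Journal of the ACM} 43.

Bishop, E. (1959), ``A minimal boundary for function algebras,'' \emph{Pacific Journal of Mathematics} 9.

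Bolte, J., A. Daniilidis, and A. S. Lewis (2011), ``Generic optimality conditions for semialgebraic convex programs,'' \emph{Mathematics of Operations Research} 36.

Chen, Y.-C. and S. Xiong (2013), ``Genericity and robustness of full surplus extraction,'' \emph{Econometrica} 81.

Cr\'emer, J. and R. McLean (1985), ``Optimal selling strategies under uncertainty for a discriminating monopolist when demands are interdependent,'' \emph{Econometrica} 53.

Cr\'emer, J. and R. McLean (1988), ``Full extraction of the surplus in Bayesian and dominant strategy auctions,'' \emph{Econometrica} 56.

Danau, D. and A. Vinella (2018), ``On the optimal use of correlated information in contractual design under limited liability,'' CESifo Working Paper 6974.

Demougin, D. and D. Garvie (1991), ``Contractual design with correlated information under limited liability,'' \emph{RAND Journal of Economics} 22.

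Gary-Bobo, R. and Y. Spiegel (2006), ``Optimal state-contingent regulation under limited liability,'' \emph{RAND Journal of Economics} 37.

Gizatulina, A. and M. Hellwig (2017), ``The generic possibility of full surplus extraction in models with large type spaces,'' \emph{Journal of Economic Theory} 170.

Lopomo, G., L. Rigotti, and C. Shannon (2021), ``Detectability, duality, and surplus extraction,'' arXiv:1905.12788, version of August 2021.

McAfee, R. P. and P. Reny (1992), ``Correlated information and mechanism design,'' \emph{Econometrica} 60.

Rahman, D. (2012), ``Surplus extraction on arbitrary type spaces,'' working paper.

Riordan, M. and D. Sappington (1988), ``Optimal contracts with public ex post information,'' \emph{Journal of Economic Theory} 45.

Robert, J. (1991), ``Continuity in auction design,'' \emph{Journal of Economic Theory} 55.

Wongkew, R. (1993), ``Volumes of tubular neighbourhoods of real algebraic varieties,'' \emph{Pacific Journal of Mathematics} 159.

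Yomdin, Y. (1983), ``The geometry of critical and near-critical values of differentiable mappings,'' \emph{Mathematische Annalen} 264.

\endgroup

\end{document}
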